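# On the Price of Locality and of Personal Privacy Choices in Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the release of correlated binary data on an $n$-node graph when the users whose privacy is ON require $\epsilon$-dependent differential privacy. The OneHop algorithm of Naim, Ye and El Rouayheb is local and, for large $\epsilon$, pays a separate price for each ON user. We show that optimal mechanisms can lack both features. For any fixed $\epsilon,\delta>0$, we construct ferromagnetic Ising networks of degree $O(\log n)$, with conditional probabilities bounded away from zero, in which one ON user can be protected with $O(\log n)$ expected errors. Yet every private mechanism that looks at most $cn/\log n$ hops away makes $(1/2-\delta)n$ errors. This radius is optimal up to a constant factor. In any Markov random field with conditional probabilities bounded away from zero and at most $\sqrt n$ ON users, $O(n/\log n)$ hops and shared randomness attain the centralized optimum, at an additive privacy loss of $1/n$.**

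**The same construction shows that the optimal error rate, as a function of which of $k$ given users are ON, can approximate any nondecreasing function with values in $[0,1/2]$ that vanishes on the empty set. In particular, two users can cost $O(\log n)$ errors each and $(1/2-\delta)n$ together. Finally, we give a star on which one round of interaction lowers the error of one-hop mechanisms from $(1/2-\delta)n$ to at most 3.**

## I. Introduction

The data of friends are correlated, so honoring one user's request for privacy may require distorting the data of users who made no such request. A platform would like to decide on this distortion locally. It would also like to estimate the cost of many requests from the cost of each one.

Naim, Ye and El Rouayheb [1] formalized this problem for a Markov random field whose nodes have privacy ON or OFF. Their OneHop algorithm has both features when $\epsilon$ exceeds a max-influence parameter $\alpha_j$ of every ON node $j$. It then perturbs only the ON nodes, each using its own neighborhood, and its error is a sum of one term per ON node. For smaller $\epsilon$ it falls back on AllON, which gives every node the budget $\epsilon/n$ and errs on about half of the nodes when the data are unbiased.

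We ask how far this fallback can be improved. The authors of [1] note that decentralized mechanisms may be suboptimal, and they leave interactive mechanisms aside. We determine the worst-case loss from each restriction, and we determine how the costs of different users' choices can combine.

### A. Related Work

Correlation weakens the guarantees of differential privacy [2]. Dependent differential privacy [3] and Bayesian differential privacy [4] address this by protecting a record against a party who knows any subset of the other records. Ghosh and Kleinberg [5] bounded the leakage of differentially private mechanisms on correlated data and related it to the Ising model.

The closest converse results concern binary Markov chains and mechanisms that process each record separately. Chakrabarti et al. [6] studied optimal perturbation. Maßny et al. [7] bounded the utility of data-independent redaction for one private record, and the optimal record-by-record redaction was found in [8]. Our lower bounds allow arbitrary processing of large neighborhoods, or of the whole graph. We know of no earlier result on the necessary radius, or on the possible dependence of the optimal error on the ON set. Interaction is known to help in local differential privacy [9], [10], but the obstacle there is that every message must be private. In our lower bounds, nodes may exchange raw data.

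We borrow several ideas. Our mechanism tests the data before releasing them, as in [11]. It sometimes refuses even when the test passes, for the reason identified in [7]: a refusal must not be informative. Our upper bound on the radius conditions on separating sets of small max-influence, as does the Markov quilt mechanism [12]. Using one gadget per subset of users is standard for access structures [13], and Alon and Lubetzky [14] proved a realization theorem in a similar spirit for zero-error capacity. Lemma 1 is the Peierls argument [15].

### B. Contribution

We give one family of networks on which local mechanisms fail and privacy choices have an arbitrary monotone cost (Theorem 1). We show that the radius $n/\log n$ in this result cannot be increased by more than a constant factor (Theorem 2). We also separate interactive from non-interactive one-hop mechanisms on a star (Theorem 3). The lower bounds are worst-case statements about constructed networks, with $\epsilon$ fixed as $n$ grows.

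### C. Notation

We write $[k]=\{1,\dots,k\}$, and $X_K$ for the restriction of a vector $X$ to $K$. Conditioning on $x_K$ means conditioning on $X_K=x_K$. Binary values are $\pm1$ unless stated otherwise.

## II. Setting

### A. Correlation Model

The data $X=(X_v)_{v\in V}$ have a strictly positive law and form a Markov random field on a connected graph $G=(V,E)$ with $n$ nodes. Thus two sets of nodes are independent given any set that separates them. We call the graph together with this law a *network*. It is a *ferromagnetic Ising network* if $\ln\Pr(x)$ is an affine function of $x$ plus $\sum_{uv\in E}J_{uv}x_ux_v$, with all $J_{uv}>0$.

**Definition 1.** A network is *$p$-nondegenerate* if $\Pr(x_v\mid x_{V\setminus\{v\}})\ge p$ for all $v$ and $x$.

In such a network, each configuration of a set $S$ has probability at least $p^{|S|}$ given any values outside $S$.

### B. Privacy

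Let $\Omega\subseteq V$ be the set of ON nodes. The network and $\Omega$ are public. A mechanism maps $X$ to a random binary vector $Y=(Y_v)_{v\in V}$.

**Definition 2** ([1], [3])**.** A mechanism is *$\epsilon$-dependent differentially private* ($\epsilon$-DDP) if
$$\Pr(Y=y\mid x_i,x_K)\le e^\epsilon\Pr(Y=y\mid x_i',x_K)$$
for all $i\in\Omega$, $K\subseteq V\setminus\{i\}$, and all $y,x_i,x_i',x_K$.

This property is preserved by post-processing $Y$.

### C. Multi-Hop Mechanisms

**Definition 3.** In an *$r$-hop mechanism*, each $Y_v$ is a function of the data within distance $r$ of $v$ and of a random seed. The seed is independent of $X$, shared by all nodes, and hidden from the third party.

For $r=1$ this class contains the one-hop mechanisms of [1], which use independent coins and do not read the data of ON neighbors. In general it contains every protocol with $r$ rounds of messages between neighbors.

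### D. Utility

The *error* of a mechanism is the expected Hamming distance between $X$ and $Y$. Let $D_\epsilon(\Omega)$ be the infimum of the error over all $\epsilon$-DDP mechanisms, and $D^{(r)}_\epsilon(\Omega)$ the infimum over the $r$-hop ones. Releasing fair coins shows that both are at most $n/2$. Both are nondecreasing in $\Omega$ and nonincreasing in $\epsilon$.

## III. Results Summary

Our main result is the following construction.

**Theorem 1.** *Fix $k\ge1$, $0<\epsilon_0\le\epsilon_1$ and $0<\delta<1/2$. Let $\varphi:2^{[k]}\to[0,1/2]$ be nondecreasing, with $\varphi(\emptyset)=0$. There are constants $p,c,C>0$ such that, for all integers $m,n$ with $C\le m\le\sqrt n$, some $p$-nondegenerate ferromagnetic Ising network with $n$ nodes and maximum degree at most $Cm$ has the following properties. For every nonempty $\Omega\subseteq[k]$ and every $\epsilon\in[\epsilon_0,\epsilon_1]$,*

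*(a)* $\quad(\varphi(\Omega)-\delta)\,n\ \le\ D_\epsilon(\Omega)\ \le\ \varphi(\Omega)\,n+Cm+ne^{-m/256}$;

*(b)* $\quad D^{(r)}_\epsilon(\Omega)\ge(1/2-\delta)\,n\quad$ *for all $r\le cn/\ln n$.*

The network is described in Section IV, and the proof is in Appendices A and B. Taking $m=\lceil256\ln n\rceil$ gives the next two corollaries, for networks of degree $O(\ln n)$. Taking $m$ to be a large constant gives them for bounded degree, with $\delta n$ in place of $O(\ln n)$.

**Corollary 1** (Price of Locality)**.** *With $k=1$ and $\varphi=0$,*
$$D_{\epsilon_0}(\{1\})=O(\ln n),\qquad D^{(r)}_{\epsilon_1}(\{1\})\ge(1/2-\delta)n\quad\text{for } r\le cn/\ln n.$$

On this network, no mechanism of such a radius improves on AllON by more than $\delta n$, although almost all the data can be released exactly.

**Corollary 2** (Choices Do Not Add Up)**.** *With $k=2$, $\varphi(\{1,2\})=1/2$ and $\varphi=0$ otherwise,*
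$$D_{\epsilon_0}(\{1\})+D_{\epsilon_0}(\{2\})=O(\ln n),\qquad D_{\epsilon_1}(\{1,2\})\ge(1/2-\delta)n.$$

In both corollaries $\epsilon_0$ may be arbitrarily small and $\epsilon_1$ arbitrarily large. Letting $\delta\to0$ in part (a) gives a complete description of the possible costs.

**Corollary 3.** *Fix $k$ and $\epsilon>0$. A function on the subsets of $[k]$ is a limit of the functions $D_\epsilon(\cdot)/n$ of some sequence of networks if and only if it is nondecreasing, vanishes at $\emptyset$, and is at most $1/2$.*

The dependence of $p$ on $\epsilon_1$ is necessary. By Bayes' rule, the likelihood ratio defining $\alpha_j$ in [1] is a quotient of two conditional odds of $X_j$, so $\alpha_j\le2\ln(1/p)$. Hence OneHop makes at most $|\Omega|$ errors once $\epsilon>2\ln(1/p)$.

The next theorem, proved in Appendix C, shows that the radius in Corollary 1 has the right order. It needs no assumption on the degrees or on the form of the interactions.

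**Theorem 2.** *Fix $p>0$ and let $n$ be sufficiently large. For every $p$-nondegenerate network with $n$ nodes, every $\Omega$ with $|\Omega|\le\sqrt n$, and every $\epsilon>0$,*
$$D^{(r)}_{\epsilon+1/n}(\Omega)\le D_\epsilon(\Omega)\qquad\text{for } r\ge65\ln(1/p)\,\frac n{\ln n}.$$

The mechanism behind Theorem 2 uses the shared seed and reads the data of ON nodes, as Definition 3 allows.

## IV. Special Graphs

### A. Gated Networks

We now describe the network of Theorem 1. Each user is weakly tied to a block of $m$ nodes. When certain blocks are almost unanimous, a gate opens and ties a user to a large audience. This is very rare, so a mechanism can check the blocks of OFF users and release the audience when the check passes. The check is out of reach for a local mechanism. It is also unavailable on the blocks of ON users, because its outcome would reveal their data.

We use the constants
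$$L=\lceil5/\delta\rceil,\quad\gamma=1/L,\quad\beta=2\epsilon_1+3,\quad H=8\beta/\gamma,\quad b=2H+2,$$
$$\zeta=\min\{\gamma/2,\epsilon_0/4\},\quad\Lambda=8b(L+1)+4\ln(2^{k+1}/\zeta),\quad\lambda=2k\Lambda(\epsilon_1+1).$$
Extend $\varphi$ to the subsets of $\{0,\dots,k\}$ by setting $\varphi(T)=1/2$ when $0\in T$. There are four kinds of nodes.

1. *Users* $1,\dots,k$, with data $X_1,\dots,X_k$.
2. *Blocks* $W_0,\dots,W_k$ of $m$ bits each. The average of block $j$ is $\bar w_j$.
3. *Gates* $U_T\in\{0,1\}$, one for each $T\subseteq\{0,\dots,k\}$ that meets $[k]$. We set $i(T)=\max T$, and write $U=0$ when all gates are zero.
4. *Communities* $s=1,\dots,L$, which share the remaining nodes as evenly as possible.

Community $s$ consists of a *relay* and an *audience*. The relay is a grid with $\nu=\lceil\ln n\rceil$ rows and $\ell=\lfloor n/(L^2\nu)\rfloor$ columns. Its data are denoted by $\sigma$, and its *root* $o_s$ is a node of the first column. The audience $\mathcal A_s$ consists of the other $N_s$ nodes, with data $Z$. Each $v\in\mathcal A_s$ is a leaf attached to a relay node $\pi(v)$ in a column of index greater than $\ell/2$, and the leaves are spread evenly over these relay nodes.

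We write $T\to s$ if $\varphi(T)\ge s/(2L)$. The law of the data is proportional to $e^\Phi$, where
$$\Phi=\lambda\sum_{i=1}^kx_i\bar w_i+\sum_Tu_T\Big(\Lambda\sum_{j\in T}(\bar w_j-1)+2bx_{i(T)}+2b\sum_{s:\,T\to s}\sigma_{o_s}\Big)+\sum_{s=1}^L(\Phi_s-b\sigma_{o_s}),\tag{1}$$
$$\Phi_s=b\sum_{\text{edges }vv'\text{ of relay }s}\sigma_v\sigma_{v'}+\frac H{N_s}\sum_{v\in\mathcal A_s}\sigma_{\pi(v)}z_v.$$
Two nodes are adjacent when their product appears in $\Phi$.

For $\Omega\subseteq[k]$, the *inner* nodes are the users and blocks indexed by $\Omega$, the gates $T\subseteq\Omega$, and the communities $s$ with $\Omega\to s$. The gates $T\not\subseteq\Omega$ are *mixed*. The remaining nodes form the *outer* set $O$. Since $\varphi$ is nondecreasing, no edge joins an inner node to an outer node. The upper bound in Theorem 1 is attained by Algorithm 1.

> **Algorithm 1: TestAndRelease**
>
> **Input:** the ON set $\Omega$, the data $x$, and $q=e^{-m/256}$.
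>
> 1. Test whether $\bar w_j\le1/4$ for all $j\in\{0,\dots,k\}\setminus\Omega$.
> 2. If so, set $R=x_O$ with probability $1-q$. In all other cases set $R=\bot$.
> 3. If $R\ne\bot$, release the true values on $O$. Release a fair coin at every node not yet released.

### B. Star Graphs

Collapsing this construction to a star shows the power of letting a node see its neighbors' released data, the variant left aside in [1].

**Theorem 3.** *Fix $0<\epsilon_0\le\epsilon_1$ and $0<\delta<1/2$. There is $p>0$ such that, for all large $n$, some $p$-nondegenerate ferromagnetic Ising network on the $n$-node star, with one ON leaf, has the following properties.*

*(a) Every $\epsilon_1$-DDP one-hop mechanism has error at least $(1/2-\delta)n$.*

*(b) Some $\epsilon_0$-DDP mechanism has error at most 3. In it, the center releases a bit based on its OFF neighbors' data. Each leaf then releases a bit based on its own data and the center's released bit. All nodes use only their own coins.*

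The proof is in Appendix D.

## V. Conclusion

In the worst case over nondegenerate networks with few ON users, $\Theta(n/\log n)$ hops are necessary and sufficient to match centralized mechanisms. With a smaller radius, the AllON fallback can be nearly optimal even though a centralized mechanism is nearly exact. Moreover, the limiting cost of a set of privacy choices obeys no law beyond monotonicity and the trivial bounds. We leave open whether Theorem 2 extends to arbitrary ON sets, and whether our separations hold with centralized error $o(n)$ when both the degree and $p$ are constants.

## Appendix A: Properties of Gated Networks

Constants depend only on $k,\delta,\epsilon_0,\epsilon_1$. We assume throughout that $m$, and hence $n$, exceeds a sufficiently large constant.

There are $O(m)$ nodes outside the communities. So each community has at most $n/L$ nodes, and
$$N_s\ge(1-2/L)\,n/L.\tag{2}$$
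Each relay node has $O(L)$ leaves, so the maximum degree is $O(m)$. The gates $\{0,i\}$ make the graph connected. After substituting $u_T=(1+\hat u_T)/2$ with $\hat u_T=\pm1$, all couplings in (1) are positive. Changing any one value changes $\Phi$ by at most a constant, so the network is $p$-nondegenerate for a constant $p$.

**Property 1.** *Given the values on any set of nodes, the probability that the unconditioned bits of some block sum to more than $m/8$ is at most $\tau=C_0e^{-m/128}$, where $C_0$ is a constant.*

Indeed, the terms of (1) that involve blocks have total absolute value at most $A=k\lambda+2^{k+2}(k+1)\Lambda$. Under any conditioning, the law of the unconditioned bits of a block is therefore at most $e^{2A}$ times the uniform law. Hoeffding's inequality gives the claim with $C_0=(k+1)e^{2A}$.

**Property 2.** *If $\bar w_j\le3/4$ for some $j\in T$, the odds of $U_T=1$ given all other nodes are at most $e^{-\Lambda/4+2b(L+1)}=2^{-(k+1)}\zeta$.*

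This is immediate from (1). There are fewer than $2^{k+1}$ gates, so the two properties give
$$\Pr(U\ne0)\le\tau+\zeta\le\gamma.\tag{3}$$

**Property 3.** *Given $U=0$, the communities are independent of $(X_{[k]},W)$. Given also $X_{[k]}=x$, the block bits are independent, and for $j\in[k]$ a bit of block $j$ takes the value $w$ with probability proportional to $e^{\lambda x_jw/m}$.*

This is also immediate from (1). We next show that a relay carries the value of its root over a long distance.

**Lemma 1.** *Under the law proportional to $\exp(b\sum_{vv'}\sigma_v\sigma_{v'})$ on a relay, any two nodes disagree with probability at most $e^{-b}$.*

*Proof.* If $\sigma_v\ne\sigma_{v'}$, then some minimal edge cut separating $v$ from $v'$ consists only of disagreeing edges. For a given cut with $t$ edges, flipping all values on one side shows that this has probability at most $e^{-2bt}$.

A minimal cut is a simple cycle in the planar dual, where every vertex except the outer one has degree 4. At most $3^{t-1}$ such cycles of length $t$ through a given edge avoid the outer vertex, and at most $t3^{t-1}$ visit it. So at most $6^t$ minimal cuts of size $t$ contain a given edge.

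Suppose $t<\nu$, and fix horizontal segments of $t$ edges containing $v$ and $v'$, respectively. The cut must use one of these at most $2t$ edges. Otherwise, each segment would meet a column with no cut edge, and some row would have no cut edge, so $v$ and $v'$ would remain connected. If instead $t\ge\nu$, the whole grid has at most $2n\le2e^t$ edges.

In both cases there are at most $2e^t6^t\le34^t$ cuts to consider. Since $b\ge5$, we have $\sum_{t\ge1}(34e^{-2b})^t\le e^{-b}$. ∎

## Appendix B: Proof of Theorem 1

By monotonicity, it suffices to prove the upper bound at $\epsilon_0$ and the lower bounds at $\epsilon_1$.

### A. Privacy and Utility of Algorithm 1

By Property 1, $\Pr(R=\bot)\le\tau+q\le2q$. There are $\lfloor2L\varphi(\Omega)\rfloor$ inner communities, and each contributes error at most $n/(2L)$. The total error is therefore at most $\varphi(\Omega)n+O(m)+nq$.

The output is a post-processing of $R$, so it remains to show that $R$ is $\epsilon_0$-DDP. Fix $i\in\Omega$, $K\not\ni i$ and $x_K$, and let $\Pr'$ denote probability given $x_K$. If no configuration consistent with $x_K$ passes the test, then $R=\bot$ for both values of $X_i$, and we are done.

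Otherwise, the conditioned bits of each outer block sum to at most $5m/8$. Call a value of $X_O$ *calm* if every outer block has average at most $3/4$, and let $\mathcal E$ be the event that $X_O$ is calm. Property 1 gives
$$\Pr{}'(\mathcal E\mid X_i=a)\ge1-\tau,\qquad a=\pm1.\tag{4}$$

Let $\Gamma$ be the set of mixed gates outside $K$. The mixed gates separate the inner nodes from the outer nodes, so there are functions $F_1,F_2$ with
$$\Pr{}'(X_i=a,\ X_O=x_O,\ U_\Gamma=0)=F_1(a)F_2(x_O).$$
No two gates are adjacent, and each mixed gate is tied to an outer block. For calm $x_O$, Property 2 thus shows that summing over $U_\Gamma$ multiplies the weight of each configuration by a factor in $[1,e^\zeta]$. Hence
$$F_1(a)F_2(x_O)\le\Pr{}'(X_i=a,\ X_O=x_O)\le e^\zeta F_1(a)F_2(x_O).$$
It follows that the two laws of $X_O$ given $\{X_i=a\}\cap\mathcal E$, for $a=\pm1$, are pointwise within a factor $e^{2\zeta}$ of each other.

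Fix a value $\rho$ of $R$, and let $e_a=\Pr'(R=\rho\mid X_i=a,\mathcal E)$. Since $R$ depends only on $X_O$ and an independent coin, $e_a\le e^{2\zeta}e_{-a}$. If $\rho\ne\bot$, then $R=\rho$ implies $\mathcal E$. If $\rho=\bot$, then $e_a\ge q$. In both cases (4) gives
$$(1-\tau)e_a\le\Pr{}'(R=\rho\mid X_i=a)\le(1+\tau/q)e_a.$$
The likelihood ratio is therefore at most $e^{2\zeta}(1+\tau/q)/(1-\tau)$. This is at most $e^{\epsilon_0}$ for large $m$, because $2\zeta\le\epsilon_0/2$ and $\tau/q=C_0e^{-m/256}$.

### B. An Open Gate Prevents Release

For the rest of this appendix, fix an $\epsilon_1$-DDP mechanism. Consider one audience $\mathcal A=\mathcal A_s$, of size $N=N_s$, and set $h=H/N$ and $\theta=\tanh h$. For $a\in\{-1,0,1\}$, let $P_a$ be the product law on $\{\pm1\}^{\mathcal A}$ with means $a\theta$. Define the event
$$\mathcal B=\Big\{\sum_{v\in\mathcal A:\,Y_v=1}Z_v\ge\gamma N\Big\}.$$

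The number of errors in $\mathcal A$ equals $\frac N2-\sum_{v:Y_v=1}Z_v+\frac12\sum_vZ_v$. Also $|\mathbb EZ_v|\le\theta\le H/N$. By (3), the error in $\mathcal A$ is at least
$$\big(\tfrac12-2\gamma-\Pr(\mathcal B\mid U=0)\big)N-H/2.\tag{5}$$
Our task is thus to bound $\Pr(\mathcal B\mid U=0)$.

**Lemma 2.** *Let $i\in\Omega$, let $K$ be disjoint from $\mathcal A\cup\{i\}$, and fix $x_K$. Let $Q_a$ be the law of $Z_{\mathcal A}$ given $X_i=a$ and $x_K$. If $\frac12P_a\le Q_a\le2P_a$ for $a=\pm1$, then*
$$\Pr(\mathcal B\mid X_i=-1,x_K)\le4e^{3H}e^{-\gamma^2N/16}.$$

*Proof.* Fix $y$, let $g_a(z)=\Pr(Y_{\mathcal A}=y\mid X_i=a,x_K,Z_{\mathcal A}=z)$, and put $g=g_{-1}$. Privacy given all of $Z_{\mathcal A}$ yields $g\le e^{\epsilon_1}g_1$.

Next apply privacy given $z_{\mathcal A\setminus S'}$, for any $S'\subseteq\mathcal A$. The conditional laws under $Q_a$ are within a factor 4 of those under $P_a$, and $16e^{2\epsilon_1}\le e^\beta$. Hence
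$$\sum_{z_{S'}}P_1(z_{S'})g(z)\le e^\beta\sum_{z_{S'}}P_{-1}(z_{S'})g(z)\qquad\text{for all }S'\text{ and }z_{\mathcal A\setminus S'}.\tag{6}$$

Let $S=\{v:y_v=1\}$, and define
$$\psi(t)=\mathbb E_{P_0}\Big[g(Z)\prod_{v\in S}(1+tZ_v)\Big].$$
This is the expectation of $g$ under independent bits with mean $t$ on $S$ and mean 0 elsewhere. For $t\ge0$ with $2t+\theta\le1$, we average (6) over the following independent choices:

- each $v\in S$ belongs to $S'$ with probability $1/2$;
- each bit in $S\setminus S'$ is drawn with mean $2t+\theta$;
- each bit outside $S$ is drawn uniformly.

On the left side of (6), the bits in $S$ then have mean $t+\theta$. On the right side they have mean $t$. Thus $\psi(t+\theta)\le e^\beta\psi(t)$.

For large $N$ we have $H/(2N)\le\theta\le\gamma/8$. Choose an integer multiple $t$ of $\theta$ in $[\gamma/8,\gamma/4]$. Iterating, and using $H=8\beta/\gamma$, we obtain
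$$\psi(t)\le e^{\beta t/\theta}\psi(0)\le e^{t\gamma N/4}\psi(0).$$
Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the product in $\psi(t)$ is at least $e^{t\gamma N-t^2N}$ whenever $\sum_Sz_v\ge\gamma N$. Therefore
$$\mathbb E_{P_0}\Big[g\,\mathbb 1\Big\{\sum_{v\in S}Z_v\ge\gamma N\Big\}\Big]\le e^{-t\gamma N/2}\,\mathbb E_{P_0}g\le e^{-\gamma^2N/16}\,\mathbb E_{P_0}g.$$
Finally, $\frac12e^{-2H}\le Q_{-1}/P_0\le2e^H$. Replacing $P_0$ by $Q_{-1}$ on both sides costs a factor at most $4e^{3H}$. Summing over $y$ completes the proof. ∎

We say that the block values $w$ *open* the gate $T$ if $\Lambda\sum_{j\in T}(1-\bar w_j)\le1$.

**Lemma 3.** *Suppose that $T\to s$, that $i(T)\in\Omega$, and that $w$ opens $T$. There is a constant $C_1$ such that, for every $x\in\{\pm1\}^k$,*
$$\Pr(\mathcal B\mid X_{[k]}=x,\ W=w,\ U=0)\le C_1e^{-\gamma^2N/16}.$$

*Proof.* Let $i=i(T)$. Condition on $X_i=a$, on the other users' values in $x$, on $W=w$, and on all gates other than $T$ being zero. With $\hat u=2u_T-1$, the terms of (1) involving this gate and the communities wired to it are, up to a constant,
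$$\hat u(ba-\kappa)+\sum_{s':\,T\to s'}(b\hat u\sigma_{o_{s'}}+\Phi_{s'}),\qquad\text{with }0\le\kappa\le1/2.$$
Each $\Phi_{s'}$ is invariant under flipping its whole community. Hence $\hat u\ne a$ with probability at most $e^{1-2b}$, and $\sigma_{o_s}\ne\hat u$ with probability at most $e^{-2b}$.

Summing out the audience contributes a constant factor. By flip symmetry, the term at the root does not change the probability that two relay nodes disagree. Lemma 1 then shows that each node of relay $s$ differs from $a$ with probability at most $3e^{-b}\le\frac12e^{-2H}$.

Let $F\in[0,1]$ be the fraction of $v\in\mathcal A$ with $\sigma_{\pi(v)}\ne a$, so that $\mathbb EF\le\frac12e^{-2H}$. Given the relay, the law of $Z_{\mathcal A}$ divided by $P_a$ is
$$\exp\Big(h\sum_v(\sigma_{\pi(v)}-a)z_v\Big)\in[e^{-2HF},e^{2HF}].$$
By convexity, $\mathbb Ee^{2HF}\le1+e^{2H}\mathbb EF\le2$ and $\mathbb Ee^{-2HF}\ge1-2H\,\mathbb EF\ge\frac12$. So Lemma 2 applies. Conditioning further on $U_T=0$ costs a factor at most $1/p$, which proves the claim when $x_i=-1$.

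Given $U=0$, the law of $Z_{\mathcal A}$ does not depend on $x$, by Property 3. Privacy given $Z_{\mathcal A}$ and all other users, blocks and gates extends the bound to $x_i=1$, at the cost of a factor $e^{\epsilon_1}$. ∎

### C. Proof of Part (b)

Take $c=1/(3L^2)$, so that $r\le\ell/2$. Every audience node is at distance greater than $\ell/2$ from its root. In an $r$-hop mechanism, $Y_{\mathcal A_s}$ therefore depends only on community $s$ and the seed. By Property 3, $\Pr(\mathcal B\mid X_{[k]}=x,W=w,U=0)$ does not depend on $(x,w)$.

Choose $i\in\Omega$, and apply Lemma 3 with $T=\{0,i\}$ and all block bits equal to 1. This gate is wired to every community, so $\Pr(\mathcal B\mid U=0)\le C_1e^{-\gamma^2N/16}$ for every $s$. By (5), each audience has error at least $(\frac12-3\gamma)N_s$. By (2), the total error is at least $(\frac12-4/L)n\ge(\frac12-\delta)n$.

### D. Proof of the Lower Bound in Part (a)

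Fix $s$ with $\Omega\to s$. We show that any output possible for some block values is also possible, with not much smaller probability, for block values that open the gate $T=\Omega$. Fix $y$ and $z$, and let
$$f(x,w)=\Pr(Y_{\mathcal A}=y\mid X_{[k]}=x,\ W=w,\ U=0,\ Z_{\mathcal A}=z).$$

**Lemma 4.** *For all $x$ and $w$,*
$$f(x,w)\le m^{(k+1)m}\sum_{w'\text{ opens }\Omega}f(x,w').$$

*Proof.* We may assume that $f(x,\cdot)$ is not identically zero. Let $w^*$ maximize $f(x,w)\,m^{|w|_+}$, where $|w|_+$ counts the bits equal to 1 in all blocks. Put $f^*=f(x,w^*)>0$. Then $f(x,w)\le m^{(k+1)m}f^*$ for all $w$, so it suffices to show that $w^*$ opens $\Omega$.

Fix $j\in\Omega$. Let $S$ be the set of positions in block $j$ where $w^*$ equals $-1$, and write $|S|=\eta m$. Below, $w$ ranges over the vectors that agree with $w^*$ outside $S$. If $t$ bits of $w_S$ equal 1, maximality gives $f(x,w)\le m^{-t}f^*$.

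Apply privacy for user $j$, given the other users, the block bits outside $S$, $U=0$, and $Z_{\mathcal A}=z$. By Property 3, the bits in $S$ have weights $e^{\lambda X_jw_v/m}$, with the same normalizing constant for both values of $X_j$. Privacy given also $w_S$ shows that changing $x_j$ changes $f$ by a factor at most $e^{\epsilon_1}$. Together these facts give
$$\sum_{w_S}e^{-\frac\lambda m\sum_{v\in S}w_v}f(x,w)\le e^{2\epsilon_1}\sum_{w_S}e^{\frac\lambda m\sum_{v\in S}w_v}f(x,w).$$
The left side is at least its term at $w^*$, which is $e^{\lambda\eta}f^*$. When $e^{2\lambda/m}\le2$, the sum on the right is at most
$$e^{-\lambda\eta}f^*\big(1+e^{2\lambda/m}/m\big)^{\eta m}\le e^{2-\lambda\eta}f^*.$$
Hence $\eta\le(\epsilon_1+1)/\lambda$, that is, $1-\bar w_j^*=2\eta\le1/(k\Lambda)$. Summing over $j\in\Omega$ shows that $w^*$ opens $\Omega$. ∎

Multiply the inequality of Lemma 4 by $\Pr(Z_{\mathcal A}=z\mid U=0)$, which is unchanged by conditioning on $(x,w)$. Sum over the pairs $(y,z)$ in $\mathcal B$, apply Lemma 3 with $T=\Omega$, and average over $(x,w)$. This gives
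$$\Pr(\mathcal B\mid U=0)\le(2m)^{(k+1)m}\,C_1e^{-\gamma^2N/16}.$$
The right side tends to zero, since $m\le\sqrt n$ and $N$ is linear in $n$. By (5), each of the $\lfloor2L\varphi(\Omega)\rfloor$ inner audiences has error at least $(\frac12-3\gamma)N_s$. By (2), the total error is at least $(\varphi(\Omega)-5/L)n\ge(\varphi(\Omega)-\delta)n$. This completes the proof of Theorem 1.

## Appendix C: Proof of Theorem 2

We find a set $\Sigma$ that reveals almost nothing about the ON nodes and cuts the graph into cells of small radius. Each cell then simulates a given centralized mechanism. Set
$$\kappa=\frac{\ln n}{8\ln(1/p)},\qquad r_0=\lceil4n/\kappa\rceil,\qquad t=\lceil n^{1/4}\rceil,\qquad B=4t+2.$$
For large $n$, we have $2r_0\le65\ln(1/p)\,n/\ln n$.

### A. Choice of the Cut

Fix $v\in V$, and consider the layers of nodes at distance $r_0+1,\dots,2r_0$ from $v$. Layers may be empty. Call a layer *thin* if it has at most $\kappa$ nodes. At most $r_0/4$ layers are not thin.

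Form $\lfloor r_0/B\rfloor$ disjoint windows of $B$ consecutive layers. At most $r_0/(2B)$ windows have fewer than $B/2$ thin layers, and at most $\sqrt n$ windows contain an ON node. Since $r_0/B$ has order $n^{3/4}/\ln n$, some window has at least $2t+1$ thin layers and no ON node. Let $S_v$ be its $(t+1)$-th thin layer, and let $\Sigma=\bigcup_vS_v$. Then $\Sigma\cap\Omega=\emptyset$.

Fix $i\in\Omega$, $K\not\ni i$ and $x_K$. There are $t$ thin layers strictly between $S_v$ and $i$. Given $x_K$, the data on $S_v$, on these layers in order, and at $i$ form a Markov chain, because each layer separates the earlier sets from the later ones.

Each transition into a thin layer gives probability at least $p^\kappa=n^{-1/8}$ to every configuration consistent with $x_K$. It therefore contracts total variation distance by a factor $1-n^{-1/8}$. Thus $\Pr(x_i\mid x_{S_v},x_K)$ varies with $x_{S_v}$ by at most $\xi=e^{-n^{1/8}}$. All conditional probabilities of $X_i$ are at least $p$, so Bayes' rule gives
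$$\Pr(x_{S_v}\mid x_i,x_K)\le(1+\xi/p)^2\Pr(x_{S_v}\mid x_i',x_K).$$
This holds for every $K$. Revealing the $n$ sets $S_v$ one at a time, and adding each to $K$, we obtain
$$\Pr(x_\Sigma\mid x_i,x_K)\le e^{2n\xi/p}\Pr(x_\Sigma\mid x_i',x_K)\le e^{1/n}\Pr(x_\Sigma\mid x_i',x_K).\tag{7}$$

### B. The Mechanism

Let $\mathcal M$ be any $\epsilon$-DDP mechanism. The nodes in $\Sigma$ release their true data. Call the components of $G\setminus\Sigma$ *cells*, and let $\partial A\subseteq\Sigma$ be the set of outside neighbors of a cell $A$. Using an independent part of the seed, cell $A$ draws $\widetilde X$ from the law of $X$ conditioned on the observed data in $A\cup\partial A$. It then releases $\mathcal M(\widetilde X)_A$.

For $v\in A$, no path inside $A$ from $v$ can cross $S_v$. So $A\cup\partial A$ lies within distance $2r_0$ of $v$, and this is a $2r_0$-hop mechanism. The vector $\widetilde X$ has the law of $X$ and agrees with $X$ on $A$. Hence the error on each cell equals that of $\mathcal M$, and the total error is no larger than that of $\mathcal M$.

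For privacy, let $i\in\Omega$ lie in the cell $A$. Outputs with $y_\Sigma$ inconsistent with $x_K$ have probability zero for both values of $X_i$. For all other outputs, conditional independence of the cells gives
$$\Pr(Y=y\mid x_i,x_K)=\Pr(X_\Sigma=y_\Sigma\mid x_i,x_K)\prod_{A'}\Pr(Y_{A'}=y_{A'}\mid x_i,x_K,X_\Sigma=y_\Sigma).$$
The factors with $A'\ne A$ do not depend on $x_i$. By the Markov property, the factor for $A$ equals
$$\Pr\big(\mathcal M(X)_A=y_A\mid x_i,\ x_{K\cap A},\ X_{\partial A}=y_{\partial A}\big),$$
which changes by a factor at most $e^\epsilon$ when $x_i$ changes. Together with (7), this shows that the mechanism is $(\epsilon+1/n)$-DDP. ∎

## Appendix D: Proof of Theorem 3

Use the constants of Section IV with $k=1$. Set $m=\lceil256\ln n\rceil$ and $N=n-m-2$. The center holds $U\in\{0,1\}$. The leaves are the ON user 1, one block $W$ of $m$ bits, and an audience $\mathcal A$ of $N$ bits. The law is proportional to
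$$\exp\Big(u\big(\Lambda(\bar w-1)+2bx_1\big)+\frac HN(2u-1)\sum_{v\in\mathcal A}z_v\Big).$$
This network is ferromagnetic, and it is $p$-nondegenerate for a constant $p$. Properties 1 and 2 hold with the same proofs, since $H\le b$. Hence (3) and (5) also hold.

*Part (a).* Condition on all block bits being 1 and on $X_1=a$. Then $2U-1\ne a$ with probability at most $e^{-2b}$. The convexity step in Lemma 3, with $F=\mathbb 1\{2U-1\ne a\}$, gives $\frac12P_a\le Q_a\le2P_a$. Lemma 2 and nondegeneracy then give
$$\Pr(\mathcal B\mid X_1=-1,\ \bar w=1,\ U=0)\le\frac{4e^{3H}}p\,e^{-\gamma^2N/16}.$$
In a one-hop mechanism, $Y_{\mathcal A}$ depends only on $U$, $Z$ and the seed. Given $U=0$, these are independent of $(X_1,W)$, so the same bound holds for $\Pr(\mathcal B\mid U=0)$. By (5), the error is at least $(\frac12-3\gamma)N\ge(\frac12-\delta)n$ for large $n$.

*Part (b).* Treat user 1 as inner, the center as a mixed gate, and the OFF leaves as outer. The center runs the first two steps of Algorithm 1, testing the block $W$. It releases 1 if $R=\bot$ and 0 otherwise. Each OFF leaf releases its true value if it sees 0, and a fair coin if it sees 1. User 1 releases a fair coin.

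The output is a post-processing of $R$, which is $\epsilon_0$-DDP by the argument of Appendix B-A. Since $q\le1/n$, the error is at most
$$1+\tfrac12+\tfrac n2\Pr(R=\bot)\le\tfrac32+nq<3.\qquad∎$$
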